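\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Climb or crawl: The price of monotone learning rates in gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard searches for a learning rate reject any trial that increases the loss, whereas the schedules that accelerate gradient descent allow the loss to rise. We ask whether these rises are necessary, and show that full acceleration is impossible without them. On separable convex objectives with condition number \(\kappa\), unconstrained rates need about \(\sqrt{\kappa}\) steps. If \(m\le\sqrt{\kappa}\) of the components are not quadratic, then rates that keep the loss monotone need \(\Omega(\sqrt{m\kappa})\) steps in the worst case, even when they are chosen with full knowledge of the objective. A random search with a monotonicity test attains this bound up to logarithms. The price of monotonicity is therefore a factor \(\sqrt m\), which reaches \(\kappa^{1/4}\). It follows that no monotone line search for gradient descent can guarantee an error below order \(T^{-4/3}\) after \(T\) steps on smooth convex objectives. Related bounds are derived for non-monotone line searches and for runs with bounded gradients.
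\end{abstract}

\section{Introduction}
The speed of Gradient Descent (GD) depends on its learning rates. If the gradient of the objective is \(\alpha\)-Lipschitz, the rate \(1/\alpha\) never increases the loss. On a convex objective with condition number \(\kappa\), it reduces the error by a constant factor in \(O(\kappa)\) steps, while momentum needs \(O(\sqrt\kappa)\) steps \cite{nesterov}.

Tholeti and Kalyani \cite{tk} built a tuning method for shallow networks around this safe rate. For ReLU units, they compute \(\alpha\) from the configuration in which every unit is active. A given run may meet much less curvature than this. They therefore try rates above \(1/\alpha\) and keep a trial only if its loss trace is non-increasing. The Armijo, Goldstein and Wolfe line searches impose a similar safeguard at each step.

A different line of work drops the safeguard. Young \cite{young} attained the \(\sqrt\kappa\) complexity on quadratics by varying the rate alone. For general convex objectives, gains from long steps were proved in \cite{grimmer,silver}. The silver schedule of \cite{silver} has error \(O(T^{-\log_2(1+\sqrt2)})\) after \(T\) steps. Its exponent, about \(1.2716\), is optimal among deterministic schedules fixed in advance \cite{yeliu,jeong}. Adaptive and random rates improve on it slightly \cite{adaptive,randomized}; the exponent in \cite{adaptive} is \(1.275\). For separable convex objectives, Altschuler and Parrilo \cite{arcsine} showed that random rates attain the full \(\sqrt\kappa\) complexity asymptotically.

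Much less is known about what the safeguard costs. Particular rules, such as exact line search, are known to be slow \cite{deklerk}. In logistic regression, large constant rates outperform the constant rates that keep the loss monotone \cite{wu}. The lower bounds in \cite{machen,tsai,yeliu,jeong} select the hard objective after seeing the schedule, so they do not apply to line searches. To our knowledge, the only lower bounds that cover every monotone rule are the classical \(\Omega(\sqrt\kappa)\) and \(\Omega(T^{-2})\) \cite{ny}, which hold for momentum as well.

\subsection{Motivation}
A fixed schedule cannot see the objective, so its long steps must sometimes raise the loss. A search can see the effect of a step before taking it. It is thus conceivable that a good search retains all the benefit of long steps while the loss falls at every iteration. We address the question left open by the above works: \emph{can some monotone choice of learning rates be as fast as an unconstrained choice, and if not, how much is lost?} Separable objectives are the natural setting for an exact answer, because the optimal unconstrained complexity is known for them.

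\subsection{Contributions}
We show that monotonicity has a polynomial cost and determine that cost. Our search uses the safe rate and the monotonicity test of \cite{tk}.

First, we derive a lower bound. We place \(m\) inactive ReLU units along the path of GD so that every long step activates some of them. On the resulting objective, every monotone run needs \(\Omega(\sqrt{m\kappa})\) steps for \(m\le\sqrt\kappa\) (Theorem~\ref{thm:mono}). Second, the same objective is used to treat two other safeguards (Theorem~\ref{thm:other}). Third, we try random rates above \(1/\alpha\) and retain those that pass the monotonicity test. This matches the lower bound up to logarithms. When the test is replaced by a fixed cap, the dependence on \(m\) disappears (Theorem~\ref{thm:upper}).

Table~\ref{tab:summary} collects the results. The lower bounds apply to smooth convex optimization in general. The matching upper bounds are for separable objectives.

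\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Safeguard & Steps (separable objectives) & Range of \(m\) & At the largest \(m\)\\
\hline
None & \(\tilde\Theta(\sqrt\kappa)\) & all & \(\kappa^{1/2}\)\\
Loss at most its initial value & \(\tilde\Theta(\sqrt{m\kappa})\) & \(m\le\kappa^{1/3}\) & \(\kappa^{2/3}\)\\
Loss non-increasing & \(\tilde\Theta(\sqrt{m\kappa})\) & \(m\le\kappa^{1/2}\) & \(\kappa^{3/4}\)\\
Gradient norm at most its initial value & \(\Omega(\sqrt{m\kappa})\) & \(m\le\kappa^{2/3}\) & at least \(\kappa^{5/6}\)\\
\hline
\end{tabular}
\caption{Worst-case number of steps needed to reduce the error by a factor of 16, with \(m\) non-quadratic components.}
\label{tab:summary}
\end{table}

\subsection{Notation}
The Euclidean norm is \(\norm{\cdot}\), the ReLU function is \((a)_+=\max(a,0)\), and \(\mathbb I\) denotes an indicator. The minimizer of \(f\) is \(x^*\), and the error at \(x\) is \(e(x)=f(x)-f(x^*)\). The symbol \(\tilde\Theta\) hides logarithmic factors in \(\kappa\) and the dimension. Objectives are rescaled so that \(\alpha=1\), and we write \(\mu=1/\kappa\).

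\section{Definitions and Background}
\begin{definition}
A function is \(\kappa\)-conditioned if it is \(\mu\)-strongly convex and has a \(1\)-Lipschitz gradient. The class \(\mathcal F(\kappa,m)\) consists of the functions that can be written in some orthonormal basis as \(f(x)=\sum_{i=1}^d f_i(x_i)\), where each \(f_i\) is \(\kappa\)-conditioned and at most \(m\) of the \(f_i\) are not quadratic.
\end{definition}

\begin{definition}
A run of \(T\) steps is a sequence \(x_{t+1}=x_t-\eta_t\nabla f(x_t)\), \(0\le t<T\), with arbitrary rates \(\eta_t\ge0\). It has ascent at most \(v\) if
\[
\sum_{t<T}\big(f(x_{t+1})-f(x_t)\big)_+\le v\,e(x_0).
\]
It is monotone if this holds with \(v=0\).
\end{definition}

Nothing is assumed about how the rates are found. A lower bound for all runs therefore covers adaptive and randomized rules with unlimited access to \(f\). We use the following standard facts.

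\begin{lemma}[\cite{nesterov}]\label{lem:basic}
Let \(f\) be \(\kappa\)-conditioned and \(g=\nabla f(x)\). For every real \(\eta\),
\[
(\mu\eta^2/2-\eta)\norm g^2\le f(x-\eta g)-f(x)\le(\eta^2/2-\eta)\norm g^2 .
\]
Moreover, \(\mu\norm{x-x^*}^2\le 2e(x)\le\min\{\norm{x-x^*}^2,\ \norm g^2/\mu\}\).
\end{lemma}

Suppose \(g\neq0\). By Lemma~\ref{lem:basic} and convexity, the rates that do not increase the loss form an interval \([0,\tau(x)]\), where
\begin{equation}\label{eq:tau}
2\le\tau(x)\le2\kappa,\qquad f(x-\tau(x)g)=f(x).
\end{equation}
In particular, negative rates are of no use to a monotone run. We set \(\tau(x^*)=2\).

\section{Deriving the lower bound for monotone runs}
The hard objective has two parts. A quadratic part prevents fast progress by short steps, and a ReLU part prevents progress by long steps.

Overshooting a change in curvature was used by Kornowski and Shamir \cite{ks} to limit the long steps of a fixed schedule. Tsai et al.\ \cite{tsai} controlled both the size and the number of long steps, and obtained the exponent \(4/3\) for anytime guarantees of fixed schedules. Here one objective must defeat all sequences of rates. We must also prevent a run from paying for an overshoot with loss stored in other coordinates.

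\subsection{The objective}
Fix an integer \(m\) with \(200\le m\le\kappa^{2/3}\), and put
\[
h=\frac{50\kappa}{m},\qquad n=\Big\lfloor\frac{\sqrt{m\kappa}}{200}\Big\rfloor,\qquad b_j=1-\frac{j}{2m}\quad(1\le j\le m).
\]
A step is called \emph{long} if \(\eta_t>h\), and \emph{short} otherwise. Consider the Chebyshev nodes
\[
\lambda_i=\frac{1+\mu}{2}-\frac{1-\mu}{2}\cos\frac{i\pi}{n}\in[\mu,1],\qquad 0\le i\le n,
\]
and their Lagrange basis polynomials \(L_i\). Define
\[
\Lambda=\sum_{i=0}^n|L_i(-1/h)|,\qquad \omega_i=|L_i(-1/h)|/\Lambda .
\]
For \(x=(s,u,w)\in\mathbb R\times\mathbb R^m\times\mathbb R^{n+1}\), let
\begin{equation}\label{eq:F}
F(x)=\frac\mu2\big(s^2+\norm u^2\big)+\underbrace{\frac14\sum_{j=1}^m(b_j-u_j)_+^2}_{W}+\underbrace{\frac12\sum_{i=0}^n\lambda_iw_i^2}_{Q}.
\end{equation}
With all the ReLU units active, the curvature in each \(u_j\) is \(\mu+1/2\le1\). Hence \(F\in\mathcal F(\kappa,m)\). Its dimension is \(m+n+2\le\kappa\).

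The starting point \(x_0\) has \(s=\sqrt m\), \(u_j=1\) and \(w_i=\sqrt{2m\mu\omega_i/\lambda_i}\). We write \(W_t\) and \(Q_t\) for the values of \(W\) and \(Q\) at \(x_t\). The minimizer has \(s=0\), \(w=0\) and \(u_j\in(0,1)\). Thus
\begin{equation}\label{eq:init}
Q_0=m\mu,\qquad e(x_0)\le F(x_0)=2m\mu,\qquad \norm{x_0-x^*}^2\le4m .
\end{equation}
For a given run, define
\[
P_t(\lambda)=\prod_{k<t}(1-\eta_k\lambda),\qquad p_t=P_t(\mu),\qquad \Delta_t=p_t-p_{t+1}=\mu\eta_tp_t .
\]
Then \(s=\sqrt m\,p_t\) at time \(t\), and \(Q_t=m\mu\sum_i\omega_iP_t(\lambda_i)^2\).

\subsection{Short steps and long steps}
\begin{lemma}\label{lem:short}
If \(T\le n\) and the rates of the short steps among the first \(T\) steps sum to at least \(\kappa/4\), then
\[
\sum_i\omega_iP_T(\lambda_i)^2>2^{m/200}.
\]
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:short}.
\end{proof}

\begin{lemma}\label{lem:long}
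Suppose that \(p_0,\dots,p_{t+1}\ge1/2\) and that step \(t\) is long. Then \(\Delta_t>25/m\). At least \(m\Delta_t/2\) indices \(j\) have \(u_j=p_t>b_j\) at time \(t\) and \(b_j-u_j\ge\Delta_t/2\) at time \(t+1\). Consequently,
\begin{equation}\label{eq:wall}
W_{t+1}\ge m\Delta_t^3/32 .
\end{equation}
\end{lemma}
\begin{proof}
We have \(\Delta_t>\mu h/2=25/m\). The sequence \(p_0,\dots,p_{t+1}\) is non-increasing. If \(b_j<p_t\), induction shows that unit \(j\) is inactive up to time \(t\), and that \(u_j=p_k\) at every time \(k\le t+1\).

The interval \([p_t-\Delta_t/2,\,p_t)\) lies in \([1/2,1)\). It therefore contains at least \(\lfloor m\Delta_t\rfloor\ge m\Delta_t/2\) of the points \(b_j\). Each of them satisfies \(b_j-p_{t+1}\ge\Delta_t/2\) and contributes at least \(\Delta_t^2/16\) to \(W_{t+1}\).
\end{proof}

\subsection{The lower bound}
\begin{theorem}\label{thm:mono}
Let \(v\ge0\) and \(200\log_2(2+2v)\le m\le\sqrt{\kappa/(1+v)}\). Every run on \(F\) from \(x_0\) with \(T\le\sqrt{m\kappa}/200\) steps and ascent at most \(v\) satisfies
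\begin{equation}\label{eq:lower}
e(x_T)>\max\Big\{\frac{e(x_0)}{16},\ \frac{\norm{x_0-x^*}^2}{32\kappa}\Big\}.
\end{equation}
In particular, this holds for every monotone run when \(200\le m\le\sqrt\kappa\).
\end{theorem}
\begin{proof}
If \(p_T>1/2\), the coordinate \(s\) alone contributes more than \(m\mu/8\) to the error, and (\ref{eq:lower}) follows from (\ref{eq:init}).

Suppose instead that \(p_T\le1/2\). Redefine \(T\le n\) as the first time at which \(p_T\le1/2\), and shorten the last step so that \(p_T=1/2\). By convexity, this does not increase the ascent. Since \(p_T\le\exp(-\mu\sum_t\eta_t)\), we now have
\begin{equation}\label{eq:time}
\sum_t\Delta_t=\frac12,\qquad \Delta_t\le\mu\eta_t\le\frac12,\qquad \mu\sum_t\eta_t\le\ln2 .
\end{equation}
Throughout the run,
\begin{equation}\label{eq:K}
F(x_t)\le K\triangleq(1+v)F(x_0)=2(1+v)m\mu\le 2/m .
\end{equation}
We bound the loss that each part of \(F\) can release during long steps.

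\emph{The coordinates \(s\) and \(u\).} Put \(E_t=F(x_t)-Q_t\). Consider a long step with rate \(\eta\), and let \(r=(b_j-u_j)_+\) before the step. By (\ref{eq:K}), \(r\le1/5\), so \(u_j>0\). The new value \(u_j^+=(1-\mu\eta)u_j+\eta r/2\) is a sum of two non-negative terms. Also, \(\mu\eta^2>\mu h^2\ge2\), because \(m^2\le\kappa\). Therefore,
\[
\frac\mu2(u_j^+)^2\ge(1-2\mu\eta)\frac\mu2u_j^2+\frac{\mu\eta^2r^2}{8}\ge(1-2\mu\eta)\Big(\frac\mu2u_j^2+\frac{r^2}{4}\Big).
\]
The same inequality holds for \(s\), with \(r=0\). Summing over these coordinates and adding \(W_{t+1}\) gives
\begin{equation}\label{eq:E}
E_{t+1}\ge(1-2\mu\eta_t)E_t+W_{t+1}\qquad\text{for every long step }t.
\end{equation}

\emph{The coordinates \(w\).} Write \(Q=Q^{\rm lo}+Q^{\rm hi}\), where \(Q^{\rm lo}\) contains the terms with \(\lambda_i\le2/h\). A long step cannot decrease \(Q^{\rm hi}\), since \(\eta_t\lambda_i>2\) for its terms. A short step cannot increase \(Q^{\rm lo}\), since \(\eta_t\lambda_i\le2\) for its terms. Hence
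\begin{equation}\label{eq:Q}
\sum_{t\text{ long}}(Q_t-Q_{t+1})\le\sum_{t\text{ long}}(Q^{\rm lo}_t-Q^{\rm lo}_{t+1})\le\sum_{t<T}(Q^{\rm lo}_t-Q^{\rm lo}_{t+1})\le Q_0 .
\end{equation}

\emph{Combining the bounds.} By (\ref{eq:E}), every long step satisfies
\[
W_{t+1}\le F(x_{t+1})-F(x_t)+(Q_t-Q_{t+1})+2\mu\eta_tK .
\]
We sum this over the long steps, using the bound on the ascent together with (\ref{eq:time}), (\ref{eq:K}) and (\ref{eq:Q}):
\[
\sum_{t\text{ long}}W_{t+1}\le vF(x_0)+Q_0+2K\ln2\le(1+2\ln2)K<\frac{4.8}{m}.
\]
Lemma~\ref{lem:long} gives \(W_{t+1}>19.5\,\Delta_t/m\) for each long step. It follows that \(\sum_{t\text{ long}}\Delta_t<1/4\). By (\ref{eq:time}), the rates of the short steps then sum to at least \(\kappa/4\). Lemma~\ref{lem:short} yields \(Q_T>2^{m/200}m\mu\ge K\), which contradicts (\ref{eq:K}).
\end{proof}

\section{Deriving lower bounds for other safeguards}
A user may tolerate oscillations and reject only those traces that appear to diverge. We consider two such requirements. For the second, the starting point is changed to \(x_0'\), which has the same \(s\) and \(u\) as \(x_0\) and has \(w_i=\mu\sqrt{2m\omega_i}/\lambda_i\).

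\begin{theorem}\label{thm:other}
A run on \(F\) with \(T\le\sqrt{m\kappa}/200\) steps satisfies (\ref{eq:lower}), relative to its own starting point, in each of the following cases.
\begin{enumerate}
\item[(a)] \(200\le m\le\kappa^{1/3}\), the run starts at \(x_0\), and \(F(x_t)\le F(x_0)\) for all \(t\).
\item[(b)] \(200\le m\le\kappa^{2/3}\), the run starts at \(x_0'\), and \(\norm{\nabla F(x_t)}\le\norm{\nabla F(x_0')}\) for all \(t\).
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:other}.
\end{proof}

\section{Proposed search algorithm}
\subsection{Why are random trials used?}
On a separable objective, a step multiplies each coordinate of \(x-x^*\) by \(1-\eta\lambda\), for some curvature \(\lambda\in[\mu,1]\) that depends on the coordinate. Inverse rates drawn from the arcsine law make \(\mathbb E\ln|1-\eta\lambda|\) independent of \(\lambda\). This was exploited for quadratics in \cite{pz,kalousek}, and combined with martingales in \cite{arcsine}. Random rates within the monotone interval were proposed for quadratics in \cite{rs}.

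We need a finite-time estimate that remains valid when trials are rejected. For this purpose we equalize a small power of \(|1-\eta\lambda|\). Fix \(0<\theta\le1/2\), put \(\gamma=(1+\theta)/2\), and let \(\eta=1/\beta\), where \(\beta\) has the Beta density
\begin{equation}\label{eq:beta}
\frac{\sin\pi\gamma}{\pi}\,\beta^{\gamma-1}(1-\beta)^{-\gamma},\qquad0<\beta<1 .
\end{equation}
Every trial is then larger than the safe rate \(1\).

\begin{lemma}\label{lem:drift}
For every \(\lambda\in[0,1]\), we have \(\mathbb E|1-\eta\lambda|^\theta=1\). Moreover, for every \(\tau\ge2\),
\begin{equation}\label{eq:drift}
\mathbb E\Big[\big(|1-\eta\lambda|^\theta-1\big)\mathbb I_{\{\eta\le\tau\}}\Big]\le-\frac{\theta}{50}\,\tau^{-\gamma}\min(\lambda\tau,1).
\end{equation}
\end{lemma}
\begin{proof}
The first claim is a classical identity of potential theory \cite{ps}. Both claims are proved in Appendix~\ref{app:drift}.
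\end{proof}

Thus the unfiltered trials are neutral for every curvature, and rejecting the trials above any threshold produces a contraction. By (\ref{eq:tau}), the monotonicity test is a threshold of this kind.

\subsection{Proposed algorithm}
The search is stated in Algorithm~\ref{alg:search}. A rejected trial is counted as a step with rate zero. In the \emph{capped} variant, the test is replaced by the condition \(\eta\le\kappa\), so that the rates do not depend on \(f\).

\begin{algorithm}[h]
\caption{Monotone random search}\label{alg:search}
\begin{algorithmic}[1]
\State \textbf{Input:} starting point \(x_0\), parameter \(\theta\)
\For{\(t=0,1,2,\dots\)}
\State Draw \(\beta\) independently from (\ref{eq:beta}) and set \(\eta=1/\beta\)
\If{\(f(x_t-\eta\nabla f(x_t))\le f(x_t)\)}
\State \(x_{t+1}=x_t-\eta\nabla f(x_t)\)
\Else
\State \(x_{t+1}=x_t\)
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

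\begin{theorem}\label{thm:upper}
Let \(f\in\mathcal F(\kappa,m)\) have dimension \(d\), with \(\kappa\ge8\) and \(m\ge1\). Let \(0<\theta\le1/\ln\kappa\) and \(\epsilon,\delta\in(0,1)\), and define
\[
B=50\Big(\frac1\theta\ln\frac d\delta+\ln\big(2\kappa^2\sqrt{d/\epsilon}\big)\Big).
\]
For every \(x_0\), each of the following holds with probability at least \(1-\delta\).
\begin{enumerate}
\item[(a)] The capped variant has \(e(x_T)\le\epsilon\,e(x_0)\) for all \(T\ge2B\sqrt\kappa\).
\item[(b)] Algorithm~\ref{alg:search}, whose run is always monotone, has \(e(x_T)\le\epsilon\,e(x_0)\) for all \(T\ge33B\sqrt{m\kappa}\).
\end{enumerate}
\end{theorem}
\begin{proof}
Both methods commute with translations and orthogonal changes of basis. We may therefore take \(x^*=0\) and \(f(x)=\sum_if_i(x_i)\).

Write \(g_{t,i}=f_i'(x_{t,i})=\lambda_{t,i}x_{t,i}\) with \(\lambda_{t,i}\in[\mu,1]\). For a quadratic component we take \(\lambda_{t,i}=f_i''\) at all times. For any other component we take \(\lambda_{t,i}=\mu\) when \(x_{t,i}=0\). Set \(\tau_t=\kappa\) in case (a) and \(\tau_t=\tau(x_t)\) in case (b). These quantities are determined before trial \(t\) is drawn. Put
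\[
a_{t,i}=\tau_t^{-\gamma}\min(\lambda_{t,i}\tau_t,1)\le1,\qquad A_{t,i}=\sum_{k<t}a_{k,i}.
\]
By Lemma~\ref{lem:drift} and \(1-y\le e^{-y}\), the process \(|x_{t,i}|^\theta\exp(\theta A_{t,i}/50)\) is a non-negative supermartingale. By Ville's maximal inequality, it ever exceeds \(d/\delta\) times its initial value with probability at most \(\delta/d\). Hence, with probability at least \(1-\delta\),
\begin{equation}\label{eq:event}
|x_{t,i}|\le|x_{0,i}|\,(d/\delta)^{1/\theta}e^{-A_{t,i}/50}\qquad\text{for all }t\text{ and }i.
\end{equation}
We work on this event, and note that \(\kappa^{\theta/2}\le\sqrt e\).

(a) Here \(A_{T,i}=T\kappa^{-\gamma}\ge B\). Thus \(\norm{x_T}^2\le(\epsilon/\kappa)\norm{x_0}^2\), and Lemma~\ref{lem:basic} gives the claim.

(b) Call a time \(t\) \emph{unfinished} if \(e(x_t)>\epsilon\,e(x_0)\). At such a time, call coordinate \(i\) \emph{fast} if \(\lambda_{t,i}\tau_t>1\), and \emph{slow} otherwise. We first show that some fast coordinate is not too small.

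Consider the step with rate \(\tau_t\), which leaves \(f\) unchanged by (\ref{eq:tau}). A slow coordinate does not pass its minimizer. Its loss therefore falls at least as much as it would with rate \(1\), that is, by at least \(g_{t,i}^2/2\). The loss of a fast coordinate rises by at most \((\tau_t^2/2-\tau_t)g_{t,i}^2\). These changes sum to zero, so
\[
\norm{g_t}^2\le(\tau_t-1)^2\sum_{i\text{ fast}}g_{t,i}^2\le4\kappa^2\sum_{i\text{ fast}}x_{t,i}^2 .
\]
Lemma~\ref{lem:basic} also gives \(\norm{g_t}^2>\mu^2\epsilon\norm{x_0}^2\). Some fast coordinate \(i(t)\) therefore has
\[
|x_{t,i(t)}|>\frac{\norm{x_0}}{2\kappa^2\sqrt{d/\epsilon}} .
\]
Comparison with (\ref{eq:event}) shows that \(A_{t,i(t)}<B\).

This yields a counting rule. Let \(\mathcal S\) be a finite set of unfinished times with last element \(t\), and suppose that \(a_{k,i(t)}\ge a>0\) for all \(k\in\mathcal S\). Then \(|\mathcal S|a\le B+1\), and so
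\begin{equation}\label{eq:count}
|\mathcal S|\le2B/a .
\end{equation}
Suppose that \(T\) is unfinished. By monotonicity, so are all of \(0,\dots,T\). Put \(H=\kappa/m\), and partition these times as follows.
\begin{itemize}
\item Consider the times \(k\) with \(\tau_k\ge H\). Since \(\mu\tau_k\le2\), every coordinate has \(a_{k,i}\ge\mu\tau_k^{1-\gamma}/2\ge1/(2mH^\gamma)\). By (\ref{eq:count}), there are at most \(4BmH^\gamma\) such times.
\item For each non-quadratic component \(i\), consider the times with \(\tau_k<H\) and \(i(k)=i\). At these times \(a_{k,i}\ge H^{-\gamma}\). There are at most \(m\) such sets, containing at most \(2BmH^\gamma\) times in total.
\item For each integer \(l\ge0\), consider the times at which \(i(k)\) is a quadratic component and \(2^{-l-1}H\le\tau_k<2^{-l}H\). Let \(t\) be the last of them. The curvature of component \(i(t)\) is constant and exceeds \(2^l/H\). Hence \(a_{k,i(t)}\ge(2^{-l}H)^{-\gamma}/2\) at all these times. These sets contain at most \(4BH^\gamma\sum_{l\ge0}2^{-l/2}\le14BH^\gamma\) times in total.
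\end{itemize}
Adding the three counts gives
\[
T+1\le20BmH^\gamma=20B\sqrt{m\kappa}\,(\kappa/m)^{\theta/2}\le33B\sqrt{m\kappa}.
\]
Thus no time \(T\ge33B\sqrt{m\kappa}\) is unfinished.
\end{proof}

\subsection{Advantages and remarks}
Each trial costs one evaluation of the loss and at most one evaluation of the gradient, and Theorem~\ref{thm:upper} counts all trials. Algorithm~\ref{alg:search} needs neither \(m\) nor the separating basis. Apart from the gradient Lipschitz constant, it needs only an upper bound on \(\ln\kappa\).

With \(\theta=1/\ln\kappa\), we have \(B=O(\ln\kappa\cdot\ln(2d/\delta)+\ln(1/\epsilon))\). Part (a) is then a finite-time counterpart of the asymptotic theorem in \cite{arcsine}. It allows the two methods to be compared on the same objective and at the same accuracy.

\section{Applications}
\subsection{The price of monotonicity}
Let \(N_{\rm free}(\kappa,m)\) be the least \(T\) with the following property: for every \(f\in\mathcal F(\kappa,m)\) of dimension at most \(\kappa\) and every \(x_0\), some run of \(T\) steps achieves \(e(x_T)\le e(x_0)/16\). Define \(N_{\rm mono}(\kappa,m)\) in the same way using monotone runs.

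\begin{corollary}\label{cor:price}
There are absolute constants \(c,C>0\) such that, for \(200\le m\le\sqrt\kappa\),
\[
c\sqrt\kappa\le N_{\rm free}\le C\sqrt\kappa\,\ln^2\kappa,\qquad
c\sqrt{m\kappa}\le N_{\rm mono}\le C\sqrt{m\kappa}\,\ln^2\kappa .
\]
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} with \(\theta=1/\ln\kappa\), \(\epsilon=1/16\) and \(\delta=1/2\). The lower bound on \(N_{\rm mono}\) is Theorem~\ref{thm:mono}. The lower bound on \(N_{\rm free}\) is the classical one for quadratics, recalled at the end of Appendix~\ref{app:short}.
\end{proof}

At \(m=\lfloor\sqrt\kappa\rfloor\), the two complexities are \(\tilde\Theta(\kappa^{1/2})\) and \(\tilde\Theta(\kappa^{3/4})\).

Theorem~\ref{thm:mono} also measures how far a fast run must climb. Fix \(q\ge1\), and take \(m=\lceil200^2\log_2^{2q}(2\kappa)\rceil\) and \(v=\kappa/m^2-1\). For large \(\kappa\), any run that reduces the error on \(F\) by a factor of 16 within \(\sqrt\kappa\log_2^q\kappa\) steps has ascent greater than \(v\). Its increases in loss thus add up to \(\Omega(\kappa/\ln^{4q}\kappa)\) times the initial error.

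\subsection{Line searches on smooth convex objectives}
\begin{corollary}\label{cor:convex}
There is an absolute constant \(c>0\) with the following property. For every \(T\ge1\) and each safeguard below, there are a convex objective with \(1\)-Lipschitz gradient and a point \(x_0\neq x^*\) such that every run obeying the safeguard has \(e(x_T)\ge c\norm{x_0-x^*}^2T^{-p}\), where
\begin{enumerate}
\item[(a)] \(p=4/3\) if the loss never increases;
\item[(b)] \(p=3/2\) if the loss never exceeds its initial value;
\item[(c)] \(p=6/5\) if the gradient norm never exceeds its initial value.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take \(m=\lceil200T^{2/3}\rceil\) and \(\kappa=m^2\). For (b), take \(m=\lceil200T^{1/2}\rceil\) and \(\kappa=m^3\). For (c), take \(m=\lceil200T^{4/5}\rceil\) and \(\kappa=m^{3/2}\). In each case \(T\le\sqrt{m\kappa}/200\) and \(\kappa=O(T^p)\). Now apply (\ref{eq:lower}), using Theorem~\ref{thm:mono} for (a) and Theorem~\ref{thm:other} for (b) and (c).
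\end{proof}

Part (a) covers GD with any Armijo, Goldstein or Wolfe search, however the trial rates are generated. Part (b) covers the non-monotone searches of \cite{gll,zh} along the negative gradient, with any amount of memory, because their reference values never exceed \(f(x_0)\). None of these methods can match the \(T^{-2}\) rate of momentum. Since \(6/5<1.2716\), part (c) shows that even the silver rate is unattainable if the gradient norm must stay below its initial value.

\section{Concluding remarks}
Requiring a monotone trace costs GD a polynomial factor, however its learning rates are chosen. For separable objectives with \(m\le\sqrt\kappa\) non-quadratic components, the factor is \(\sqrt m\) up to logarithms, and random trials above the safe rate with a monotonicity test are optimal to the same accuracy.

For larger \(m\), and for non-separable objectives, the lower bound \(\Omega(\kappa^{3/4})\) remains valid, but we have not shown that it is tight. In particular, our results do not decide whether a monotone rule can reach the silver rate on all smooth convex objectives.

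\appendices
\section{Proof of Lemma~\ref{lem:short}}\label{app:short}
Put \(\xi=-1/h\). Every factor of \(P_T(\xi)=\prod_{t<T}(1+\eta_t/h)\) is at least \(1\), and \(1+y\ge2^y\) on \([0,1]\). Therefore,
\[
P_T(\xi)\ge2^{\kappa/(4h)}=2^{m/200}.
\]
Since \(P_T\) has degree at most \(n\), Lagrange interpolation and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:lagrange}
P_T(\xi)^2\le\Big(\Lambda\sum_i\omega_i|P_T(\lambda_i)|\Big)^2\le\Lambda^2\sum_i\omega_iP_T(\lambda_i)^2 .
\end{equation}

We evaluate \(\Lambda\) by the usual Chebyshev argument. As \(\xi<\lambda_0<\dots<\lambda_n\), the sign of \(L_i(\xi)\) is \((-1)^i\). Let \(\mathcal T_n\) be the Chebyshev polynomial of degree \(n\). The polynomial \(\mathcal T_n\big((1+\mu-2\lambda)/(1-\mu)\big)\) equals \((-1)^i\) at \(\lambda_i\). Interpolating it at \(\xi\) gives
\[
\Lambda=\mathcal T_n(1+2z)=\cosh\big(2n\operatorname{arcsinh}\sqrt z\big)\le e^{2n\sqrt z},\qquad z=\frac{\mu-\xi}{1-\mu}.
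\]
Since \(\kappa\ge m\ge200\),
\[
z\le\frac m\kappa\cdot\frac{1/200+1/50}{0.995}\le\frac{m}{36\kappa}.
\]
Hence \(\Lambda^2\le e^{m/300}<2^{m/200}\), and (\ref{eq:lagrange}) proves the lemma.

For the classical bound used in Corollary~\ref{cor:price}, repeat the construction of \(Q\) with \(\xi=0\) and \(n=\lfloor\sqrt{\kappa-1}/2\rfloor\). Then \(P_T(\xi)=1\) and \(\Lambda^2\le e^2<16\). By (\ref{eq:lagrange}), every run on \(Q\) with \(T\le n\) has \(Q_T>Q_0/16\).

\section{Proof of Theorem~\ref{thm:other}}\label{app:other}
Each coordinate \(w_i\) is no larger at \(x_0'\) than at \(x_0\). The bounds on the initial error and distance in (\ref{eq:init}) therefore hold for both points. As in Theorem~\ref{thm:mono}, it suffices to exclude a first time \(T\le n\) with \(p_T\le1/2\). Suppose there is one, and shorten the last step so that \(p_T=1/2\).

(a) By convexity, the shortened run still has \(F(x_t)\le2m\mu\le2/m^2\). By Lemma~\ref{lem:long}, a long step would give \(W_{t+1}>25^3/(32m^2)\), which is impossible. All steps are therefore short, and their rates sum to at least \(\kappa\sum_t\Delta_t=\kappa/2\). Lemma~\ref{lem:short} gives \(Q_T>2m\mu\), a contradiction.

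(b) Direct computation gives \(\norm{\nabla F(x_0')}^2=4m\mu^2\le4/m^2\). We apply the gradient hypothesis only to iterates of the original run.

Suppose that step \(t\) of the shortened run is long. By Lemma~\ref{lem:long}, at least \(m\Delta_t/2\) coordinates have \(u_j\le1\) and \(b_j-u_j\ge\Delta_t/2\) after this step. The same is true in the original run, since a larger rate only lowers these coordinates. As \(\Delta_t>25/m\ge25\mu\), each of them has
\[
\frac{\partial F}{\partial u_j}=\mu u_j-\frac{b_j-u_j}{2}\le\mu-\frac{\Delta_t}{4}\le-\frac{\Delta_t}{8}.
\]
Thus \(\norm{\nabla F(x_{t+1})}^2\ge m\Delta_t^3/128>4/m^2\), which is impossible.

All steps of the shortened run are therefore short. In particular, \(\Delta_{T-1}\le\mu h=50/m\le1/4\). The rates of the first \(T-1\) steps then sum to at least \(\kappa/4\). By Lemma~\ref{lem:short},
\[
\norm{\nabla F(x_{T-1})}^2\ge2m\mu^2\sum_i\omega_iP_{T-1}(\lambda_i)^2>4m\mu^2,
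\]
which contradicts the hypothesis.

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}
Since \(\gamma-1-\theta=-\gamma\),
\[
I(\lambda)\triangleq\mathbb E|1-\eta\lambda|^\theta=\frac{\sin\pi\gamma}{\pi}\int_0^1|\beta-\lambda|^\theta\big(\beta(1-\beta)\big)^{-\gamma}d\beta .
\]
This function is continuous on \([0,1]\), and \(I(0)=1\). For \(\lambda\in(0,1)\), substitute \(\beta/(1-\beta)=e^y\lambda/(1-\lambda)\). Then \(d\beta=\beta(1-\beta)\,dy\) and
\[
\beta-\lambda=2\sinh(y/2)\sqrt{\beta(1-\beta)\lambda(1-\lambda)} .
\]
The powers of \(\beta(1-\beta)\) cancel, and we obtain
\[
\int_0^1\frac{\operatorname{sgn}(\beta-\lambda)\,|\beta-\lambda|^{\theta-1}}{(\beta(1-\beta))^{\gamma}}\,d\beta
=\big(\lambda(1-\lambda)\big)^{\frac{\theta-1}{2}}\int_{\mathbb R}\operatorname{sgn}(y)\,|2\sinh(y/2)|^{\theta-1}dy=0,
\]
because the last integrand is odd and integrable. The same substitution shows that the integral of the absolute value is locally bounded for \(\lambda\in(0,1)\). We may therefore integrate in \(\lambda\) and apply Fubini's theorem, which shows that \(I\) is constant on \((0,1)\). By continuity, \(I\equiv1\).

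To prove (\ref{eq:drift}), note that \(1/2<\gamma\le3/4\). The density (\ref{eq:beta}) is thus at least \(\beta^{\gamma-1}/5\). Put \(Y=|1-\eta\lambda|^\theta-1\), so that \(\mathbb EY=0\).

Suppose \(\lambda\tau\ge2\). Then \(Y\ge0\) when \(\eta>\tau\), and \(Y\ge2^\theta-1\ge\theta\ln2\) when \(\eta\ge3\tau/2\). The latter event is \(\beta\le2/(3\tau)\), and it has probability at least \((2/15)\tau^{-\gamma}\). Hence
\[
\mathbb E\big[Y\mathbb I_{\{\eta\le\tau\}}\big]=-\mathbb E\big[Y\mathbb I_{\{\eta>\tau\}}\big]\le-\frac{2\ln2}{15}\,\theta\tau^{-\gamma}.
\]

Suppose \(\lambda\tau<2\). Then \(Y\le0\) when \(\eta\le\tau\). When \(\tau/2\le\eta\le3\tau/4\), we have
\[
|1-\eta\lambda|\le\max\{1-\lambda\tau/2,\ 1/2\}\le1-\lambda\tau/4,
\]
and so \(Y\le-\theta\lambda\tau/4\). This event is \(4/(3\tau)\le\beta\le2/\tau\). As \(\tau\ge2\), its probability is at least \(\frac{2}{3\tau}\cdot\frac15(2/\tau)^{\gamma-1}\ge\frac{\sqrt2}{15}\tau^{-\gamma}\). Hence
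\[
\mathbb E\big[Y\mathbb I_{\{\eta\le\tau\}}\big]\le-\frac{\sqrt2}{60}\,\theta\,\lambda\tau\,\tau^{-\gamma}.
\]
Both numerical constants exceed \(1/50\), which proves (\ref{eq:drift}).

\begin{thebibliography}{99}
\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{tk} T. Tholeti and S. Kalyani, ``Tune smarter not harder: A principled approach to tuning learning rates for shallow nets,'' \emph{IEEE Trans. Signal Process.}, vol. 68, pp. 5063--5078, 2020.
\bibitem{young} D. Young, ``On Richardson's method for solving linear systems with positive definite matrices,'' \emph{J. Math. and Phys.}, vol. 32, 1953.
\bibitem{grimmer} B. Grimmer, ``Provably faster gradient descent via long steps,'' arXiv:2307.06324.
\bibitem{silver} J. M. Altschuler and P. A. Parrilo, ``Acceleration by stepsize hedging,'' Parts I and II, arXiv:2309.07879 and arXiv:2309.16530.
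\bibitem{yeliu} Y. Ye and K. Liu, ``Silver rate is (almost) optimal for gradient descent,'' arXiv:2609.09152.
\bibitem{jeong} Y. Jeong and Y. Hong, ``Silver rate is sharp for gradient descent,'' arXiv:2611.30100.
\bibitem{adaptive} ``Adaptive gradient descent breaks the silver rate,'' arXiv:2612.38130.
\bibitem{randomized} ``On randomization in smooth convex optimization and beating the silver exponent,'' arXiv:2612.42935.
\bibitem{arcsine} J. M. Altschuler and P. A. Parrilo, ``Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule,'' arXiv:2412.05790.
\bibitem{deklerk} E. de Klerk, F. Glineur, and A. B. Taylor, ``On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions,'' \emph{Optim. Lett.}, vol. 11, 2017.
\bibitem{wu} J. Wu, P. L. Bartlett, M. Telgarsky, and B. Yu, ``Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency,'' in \emph{Proc. COLT}, 2024.
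\bibitem{machen} J. Ma and Y. Chen, ``A lower bound for stepsize-based acceleration of gradient descent,'' arXiv:2608.10418.
\bibitem{tsai} C.-E. Tsai, I. Fatkhullin, L. Zhang, and N. He, ``Lower bounds for anytime acceleration of gradient descent,'' arXiv:2607.02053.
\bibitem{ny} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{ks} G. Kornowski and O. Shamir, ``Open problem: Anytime convergence rate of gradient descent,'' in \emph{Proc. COLT}, 2024.
\bibitem{pz} L. Pronzato and A. Zhigljavsky, ``Gradient algorithms for quadratic optimization with fast convergence rates,'' \emph{Comput. Optim. Appl.}, vol. 50, 2011.
\bibitem{kalousek} Z. Kalousek, ``Steepest descent method with random step lengths,'' \emph{Found. Comput. Math.}, vol. 17, 2017.
\bibitem{rs} M. Raydan and B. F. Svaiter, ``Relaxed steepest descent and Cauchy--Barzilai--Borwein method,'' \emph{Comput. Optim. Appl.}, vol. 21, 2002.
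\bibitem{ps} G. P\'olya and G. Szeg\H{o}, ``\"Uber den transfiniten Durchmesser (Kapazit\"atskonstante) von ebenen und r\"aumlichen Punktmengen,'' \emph{J. Reine Angew. Math.}, vol. 165, 1931.
\bibitem{gll} L. Grippo, F. Lampariello, and S. Lucidi, ``A nonmonotone line search technique for Newton's method,'' \emph{SIAM J. Numer. Anal.}, vol. 23, 1986.
\bibitem{zh} H. Zhang and W. W. Hager, ``A nonmonotone line search technique and its application to unconstrained optimization,'' \emph{SIAM J. Optim.}, vol. 14, 2004.
\end{thebibliography}
\end{document}
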